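\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[square,numbers]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\ti}{\theta_{\mathsf{init}}}
\newcommand{\Pm}{\Phi_{\mathsf{max}}}
\newcommand{\gm}{\gamma_{\mathsf{max}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ln}[1]{\lVert #1\rVert_{L^2}}
\newcommand{\Res}{\mathsf{Restart}}
\newcommand{\Rad}{\mathsf{Radius}}
\newcommand{\Med}{\mathsf{Med}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

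\title{Finite time analysis of temporal difference learning with linear function approximation: Parallel restarts and the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patil, Prashanth, Nagaraj and Precup bounded the parameter error of tail-averaged temporal difference (TD) learning in terms of $(1-\beta)\mu'$, where $\beta$ is the discount factor and $\mu'$ is the smallest eigenvalue of the feature covariance. We replace this quantity by the smallest singular value $\nu$ of the TD matrix, which is never smaller and can be as large as its square root. For normalised features, a restarted form of averaged TD with step size $1/4$ has mean squared error $O(e^{-c\nu t}R^2+\sigma^2/(\nu^2t))$ after $t$ samples, where $R$ is the initial error and $\sigma^2$ is the noise variance. The algorithm is not given $\nu$, $R$ or $\sigma$, and both terms are minimax optimal up to absolute constants. A high-probability version keeps the same order of exponent and needs only rewards of finite variance. We also prove that no schedule of step sizes, averaging weights and restarts fixed in advance attains this exponent.
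\end{abstract}

\section{Introduction}\label{sec:intro}
Temporal difference (TD) learning \citep{sutton} estimates the value of a policy from sampled transitions. With linear function approximation its target is the solution $\ts$ of a linear system $A\theta=b$ \citep{tvr}. Finite time bounds depend on the conditioning of $A$, which can be measured in three ways. Let $\beta$ be the discount factor, $\mu'$ the smallest eigenvalue of the feature covariance $B$, $\mu$ the smallest eigenvalue of $(A+A^\top)/2$, and $\nu$ the smallest singular value of $A$. Then
\begin{equation}\label{eq:order}
(1-\beta)\mu'\;\le\;\mu\;\le\;\nu .
\end{equation}
The sensitivity of the linear system is $\norm{A^{-1}}=1/\nu$, whereas $\mu$ measures how strongly a TD step pulls the iterate towards $\ts$. When $A$ is not symmetric, the iterate can circle around $\ts$ much faster than it approaches it, and $\nu$ can be of order $\sqrt\mu$. (In this section all features have norm at most one.)

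\citet{patil} ran TD with a \emph{universal} step size, that is, one chosen without eigenvalue information, and averaged the last $N$ of $t=k+N$ iterates. For $\gamma\le(1-\beta)/(1+\beta)^2$, their main theorem bounds the mean squared parameter error by
\begin{equation}\label{eq:source}
\frac{10\,e^{-k\gamma(1-\beta)\mu'}}{\gamma^2(1-\beta)^2\mu'^2N^2}\,R^2+\frac{10\,\sigma^2}{(1-\beta)^2\mu'^2N},
\end{equation}
where $R$ is the initial distance to $\ts$ and $\sigma^2$ bounds the variance of the update at $\ts$. We say that a bound has \emph{time constant} $T$ if it multiplies the initial error by $e^{-\Omega(t/T)}$. The time constant of \eqref{eq:source} is $1/((1-\beta)^2\mu')$. Larger steps and variance reduction bring it down to $1/\mu$ \citep{mustafin}. For tail-averaged TD, $1/\mu$ is a limit of the algorithm itself (Example~\ref{ex:cycle}).

We show that $\nu$ can govern both the initial error and the sampling error, still with a universal step size. Our results are the following.

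\textit{TD with parallel restarts}: This algorithm reaches root mean squared error $\varepsilon$ from
\begin{equation}\label{eq:complexity}
O\Big(\frac1\nu\log\frac R\varepsilon+\frac{\sigma^2}{\nu^2\varepsilon^2}\Big)
\end{equation}
samples (Theorem~\ref{thm:exp}). To succeed with probability $1-\delta$, the first term grows only additively, by $\nu^{-1}\log(1/\delta)$, and the second is multiplied by $\log(1/\delta)$ (Theorem~\ref{thm:hp}). Rewards may be unbounded, and no bound on $\norm{\ts}$ is needed.

\textit{Tapered averaging}: One more TD run turns the sampling error into the asymptotically optimal one, with constant one. The lower order terms again involve only $\nu$ (Theorem~\ref{thm:eff}).

\textit{Lower bounds}: No estimator improves on \eqref{eq:complexity} in the worst case (Theorem~\ref{thm:minimax}). Schemes that combine TD updates with coefficients fixed in advance lose a factor $\log\frac1{1-\beta}$ in the time constant (Theorem~\ref{thm:linear}).

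Tables~\ref{tab:exp} and~\ref{tab:hp} compare the time constants.

\begin{table}[htb]
\centering
\caption{Bounds in expectation under i.i.d.\ sampling, with absolute constants omitted.}\label{tab:exp}
\begin{tabular}{llcc}
\toprule
Reference & Algorithm & Eigenvalue used in tuning & Time constant\\
\midrule
\citet{patil} & Tail-averaged TD & none & $1/((1-\beta)^2\mu')$\\
\citet{samsonov} & Tail-averaged TD & none & $1/((1-\beta)^2\mu')$\\
\citet{mustafin} & TD-SVRG & $\mu$ & $1/\mu$\\
\citet{kb} & Averaged TD & none & polynomial decay\\
\textbf{Theorem~\ref{thm:exp}} & Parallel restarts & none & $1/\nu$\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[htb]
\centering
\caption{Bounds that hold with probability $1-\delta$ under i.i.d.\ sampling.}\label{tab:hp}
\begin{tabular}{lccc}
\toprule
Reference & Rewards & Needs a bound on $\norm{\ts}$ & Time constant\\
\midrule
\citet{patil} & bounded & yes & $1/((1-\beta)^2\mu')$\\
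\citet{samsonov} & bounded & no & $\log(t/\delta)/((1-\beta)^2\mu')$\\
\textbf{Theorem~\ref{thm:hp}} & finite variance & no & $1/\nu$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
\citet{ls} studied averaged TD with a constant step size. \citet{samsonov} sharpened the analysis of \citep{patil} and removed the projection from the high-probability bound, using a step size that shrinks with $\log(t/\delta)$. \citet{durmus} obtained the optimal leading term with a horizon-dependent step size. \citet{llp} gave an instance-optimal variance-reduced method whose epoch lengths are set from $\mu'$ and grow at least like $\norm B/((1-\beta)\mu')$. Heavy-tailed rewards are treated by clipping in \citep{cayci}.

More recently, \citet{kb} allowed step sizes up to $2/(1+\beta)$ and, for smaller steps, proved an eigenvalue-free $O(1/t)$ bound on the \emph{value} error. No such bound can hold for the parameter error, so their result and ours are complementary. Step size rules without eigenvalue information are also studied in \citep{leeorabona,lsbv}. We know of no earlier TD bound with time constant $1/\nu$, even for an algorithm that is given $\nu$.

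Several of our tools come from optimisation and statistics. Restarting from the average is known to give rates governed by singular values for linear programs and bilinear games \citep{applegate,seg}. Running restart schemes in parallel to avoid tuning is due to \citet{rg}. Our rule for merging the parallel runs is in the spirit of Lepski's method \citep{lepski}, and the distance travelled is used as a proxy for the distance to a solution in \citep{dog}. The new ingredient is that this proxy gives a confidence ball for $\ts$ whose failure probability is exponentially small, under second moments alone (Lemma~\ref{lem:ball}).

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:restart} and~\ref{sec:taper} state the algorithms and their bounds, and Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:ideas} outlines the arguments and Section~\ref{sec:proofs} gives them in full. Markov sampling is treated in Section~\ref{sec:mixing}.

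\section{TD with linear function approximation}\label{sec:model}
\subsection{Value function approximation}
A fixed policy in a finite MDP induces a Markov chain with transition matrix $P$ and stationary distribution $\rho$. Its value function, for a discount factor $\beta\in[0,1)$, is approximated by $s\mapsto\phi(s)^\top\theta$ with $\phi(s),\theta\in\mathbb R^d$. Let $(s,r,s')$ be a transition with $s\sim\rho$, reward $r$ and $s'\sim P(\cdot\mid s)$. Put
\[
a=\phi(s)\big(\phi(s)-\beta\phi(s')\big)^\top,\qquad A=\E[a],\qquad b=\E[r\phi(s)],\qquad B=\E[\phi(s)\phi(s)^\top].
\]
The projected Bellman equation is $A\ts=b$. We write $\norm\cdot$ for the Euclidean and operator norms and $\Ln X=(\E\norm X^2)^{1/2}$. The letter $C$ denotes an absolute constant that may change between occurrences.

\subsection{Temporal difference learning}
Given transitions $(s_i,r_i,s_i')$, a \emph{TD run} from $\theta_0$ with step size $\gamma$ is the sequence
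\begin{equation}\label{eq:td}
\theta_i=\theta_{i-1}+\gamma f_i(\theta_{i-1}),\qquad
f_i(\theta)=\big(r_i+\beta\theta^\top\phi(s_i')-\theta^\top\phi(s_i)\big)\phi(s_i).
\end{equation}
Its average over $m$ steps is $\bar\theta_m=\frac1m\sum_{i=0}^{m-1}\theta_i$. Let $a_i$ be the matrix $a$ of the $i$th transition and let $\xi_i=f_i(\ts)$, so that $f_i(\theta)=\xi_i-a_i(\theta-\ts)$. We set $\Sigma=\E[\xi_i\xi_i^\top]$ and $\sigma^2=\tr\Sigma$. Our algorithms start from a point $\ti$, and $R=\norm{\ti-\ts}$.

\section{TD with parallel restarts}\label{sec:restart}
\subsection{Basic algorithm}
Tail-averaged TD spends its first samples on reaching a good point and then averages a TD run from that point. We keep the second phase and change the first. The algorithm uses two routines, each of which reads one block of $N$ samples in order. Let $J=\lfloor\log_2N\rfloor$.
\begin{itemize}
\item $\Res_j(x)$, for $0\le j\le J$: cut the block into $2^j$ epochs of $m=\lfloor N/2^j\rfloor$ samples, ignoring any that are left over. In each epoch, make a TD run from $x$ and then replace $x$ by the average $\bar\theta_m$. Return the final $x$. Thus $\Res_0$ is ordinary averaged TD.
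\item $\Rad(x)$: make a TD run from $x$ and return $2\max_{i\le N}\norm{\theta_i-x}$.
\end{itemize}

\begin{algorithm}[htb]
\caption{TD(0) with parallel restarts}\label{alg:main}
\KwIn{Initial point $\ti$, step size $\gamma$, three blocks of $N$ samples.}
On block 1, compute $x_j=\Res_j(\ti)$ for all $j=0,\dots,J$ in parallel\;
On block 2, compute $h_j=\Rad(x_j)$ for all $j=0,\dots,J$ in parallel\;
Set $y=x_J$. For $j=J,J-1,\dots,0$, replace $y$ by its projection onto $\mathcal C_j=\{\theta:\norm{\theta-x_j}\le h_j\}$\;
On block 3, compute and return $\hat\theta=\Res_0(y)$\;
\end{algorithm}

All parallel copies see the same samples. Algorithm~\ref{alg:main} therefore makes one pass over $t=3N$ samples, with $O(d\log t)$ memory and $O(d\log t)$ operations per sample.

\subsection{Finite time bounds}
We work under the following assumptions.
\begin{assumption}\label{a:first}
The chain $P$ is irreducible.
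\end{assumption}
\begin{assumption}\label{a:iid}
The transitions $(s_i,r_i,s_i')$ are independent copies of $(s,r,s')$.
\end{assumption}
\begin{assumption}
Every feature vector satisfies $\norm{\phi(s)}\le\Pm$.
\end{assumption}
\begin{assumption}\label{a:reward}
The reward satisfies $\E[r^2]<\infty$.
\end{assumption}
\begin{assumption}\label{a:last}
The matrix $B$ is positive definite.
\end{assumption}
These are the hypotheses of \citep[Theorem~1]{patil}, except that Assumption~\ref{a:reward} replaces boundedness of the rewards.

\begin{theorem}[\textbf{Bound in expectation}]\label{thm:exp}
Let Assumptions~\ref{a:first}--\ref{a:last} hold and let
\[
0<\gamma\le\gm=\frac1{4\Pm^2}.
\]
For every $N\ge1$, the output of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\E\norm{\hat\theta-\ts}^2\le C\min\Big\{1,\frac1{\gamma^2\nu^2N^2}\Big\}\,e^{-\gamma\nu N/31}R^2+\frac{C\sigma^2}{\nu^2N}.
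\end{equation}
\end{theorem}
\begin{proof}
Section~\ref{sec:ideas} has an outline, and Section~\ref{sec:pf-exp} has the details.
\end{proof}

\begin{remark}
The bound has the shape of \eqref{eq:source}, with $\nu$ in every place where $(1-\beta)\mu'$ stood and with a step size that does not vanish as $\beta\to1$. By \eqref{eq:order}, the choice $\gamma=\gm$ is never worse than \eqref{eq:source}, apart from absolute constants (including the one in the exponent). It gives the sample size \eqref{eq:complexity}.
\end{remark}

\begin{remark}\label{rem:plain}
Our lemmas also improve the bound for unmodified tail-averaged TD. For $\gamma\le\gm$, inequality \eqref{eq:drift} below gives $\E\norm{\theta_{k+1}-\ts}^2\le e^{-\gamma\mu k}R^2+2\gamma^2\sigma^2(k+1)$. By Lemma~\ref{lem:run}(b), the average of $\theta_{k+1},\dots,\theta_{k+N}$ then has mean squared error at most
\[
\frac{9e^{-\gamma\mu k}}{\gamma^2\nu^2N^2}R^2+\frac{18\sigma^2(k+N+1)}{\nu^2N^2}.
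\]
So the regularisation introduced in \citep{patil} to replace $(1-\beta)\mu'$ by $\mu$ is not needed for that purpose. If $A$ is symmetric, as it is for reversible chains, then $\nu=\mu$ and restarts do not improve this bound. The next example shows what they gain in general.
\end{remark}

\begin{example}\label{ex:cycle}
Let the chain move around a cycle, $s'=s+1\bmod n$, with zero rewards. Let $\phi(s)=(\cos\omega s,\sin\omega s)^\top$, where $\omega$ is a multiple of $2\pi/n$ and $\sin\omega\ne0$. Then $\Pm=1$, $B=I/2$ and $\sigma=0$. If we identify $\mathbb R^2$ with $\mathbb C$, the matrix $A$ is multiplication by
\[
\lambda_\omega=\tfrac12(1-\beta e^{-\mathrm i\omega}),\qquad\text{so}\qquad \mu=\operatorname{Re}\lambda_\omega,\quad \nu=|\lambda_\omega|.
\]
Take $n\ge6$, $\omega=2\pi/n$ and $\beta=\cos\omega$. Then $\mu=\frac12(1-\beta^2)$ and $\nu=\frac12\sqrt{1-\beta^2}$. The time constant is of order $(1-\beta)^{-2}$ in \eqref{eq:source}, of order $(1-\beta)^{-1}$ in Remark~\ref{rem:plain}, and of order $(1-\beta)^{-1/2}$ in Theorem~\ref{thm:exp}.

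Tail-averaged TD cannot do better than $(1-\beta)^{-1}$ here, for any $k$ and any $\gamma\le3/2$. Put $v=1-\gamma\lambda_\omega$. Then $|v|\ge1-\gamma\mu$, and $\nu^2\le\mu$ gives $|v|^2\le1-\gamma\mu/2$, so $1-|v|\ge\gamma\mu/4$. Since $|1-v^N|\ge N|v|^{N-1}(1-|v|)$, the expected error vector has norm
\[
\frac{|v|^{k+1}|1-v^N|}{N\gamma\nu}\,R\;\ge\;\frac{\mu}{4\nu}\Big(1-\frac{3\mu}2\Big)^{k+N}R .
\]

With ill-conditioned features the discount factor can disappear altogether. Multiply the second feature by $c\in(0,\sin\omega]$. Then $\mu'=c^2/2$ and $\mu=(1-\beta^2)\mu'$. On the other hand $\det A=c^2\sin^2\omega/4$ and $\norm A\le\sin^2\omega$, so $\nu\ge\mu'/2$.
\end{example}

For the high-probability bound we repeat each stage and take medians. For an odd number of points, let $\Med$ return a point among them that minimises the radius of the smallest ball, centred at that point, containing more than half of the points \citep{ny,hs}. Let $q$ be the smallest odd integer with $q\ge\log(4/\delta)$. The \emph{median version} of Algorithm~\ref{alg:main} reads $4q$ blocks of $N$ samples, as follows.
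\begin{enumerate}
\item For all $j$ in parallel, set $x_{j,0}=\ti$ and $x_{j,l}=\Res_j(x_{j,l-1})$ on block $l=1,\dots,2q$. Let $x_j=\Med(x_{j,q+1},\dots,x_{j,2q})$.
\item For all $j$ in parallel, compute $\Rad(x_j)$ on each of the next $q$ blocks. Let $h_j$ be the median of these numbers.
\item Form $y$ as in line 3 of Algorithm~\ref{alg:main}.
\item Compute $\Res_0(y)$ on each of the last $q$ blocks, and return their $\Med$ as $\hat\theta$.
\end{enumerate}

\begin{theorem}[\textbf{High-probability bound}]\label{thm:hp}
Let Assumptions~\ref{a:first}--\ref{a:last} hold, and let $\gamma\le\gm$ and $\delta\in(0,1)$. If the number of samples $t=4qN$ is at least $124q/(\gamma\nu)$, then with probability at least $1-\delta$ the median version satisfies
\[
\norm{\hat\theta-\ts}\le Ce^{-\gamma\nu t/124}R+\frac{C\sigma}{\nu}\sqrt{\frac{\log(4/\delta)}t}.
\]
\end{theorem}
\begin{proof}
This is proved in Section~\ref{sec:pf-hp}.
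\end{proof}

\begin{remark}
Neither the step size nor the exponent depends on $\delta$. This improves the time constant of \citep{samsonov} on every instance, including those with symmetric $A$. Taking the median of $q$ independent runs of Algorithm~\ref{alg:main} would not suffice, since that divides the exponent by $q$. The balls $\mathcal C_j$ are computed from the data, whereas the projection in \citep[Theorem~2]{patil} needs a ball known in advance to contain $\ts$.
\end{remark}

\section{Tapered averaging}\label{sec:taper}
The term $\sigma^2/(\nu^2N)$ is optimal in the worst case. On a given instance the asymptotic benchmark is $\tr\Lambda/N$, where $\Lambda=A^{-1}\Sigma A^{-\top}$ \citep{pj,llp}. We now reach this benchmark without bringing back $\mu$ or $\mu'$.

\subsection{Basic algorithm}
Fix a tolerance $\eta\in(0,1]$ and let $\ell=\lceil\eta N\rceil$. Run Algorithm~\ref{alg:main} with blocks of length $\ell$. From its output, make a TD run of $N+\ell$ steps on fresh samples with step size $\eta^2\gamma$. Return
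\[
\tilde\theta=\frac{\sum_{i=1}^{N+\ell}w_i\theta_{i-1}}{\sum_{i=1}^{N+\ell}w_i},\qquad w_i=\min\Big\{1,\frac{N+\ell+1-i}{\ell}\Big\}.
\]
This uses $t=N+4\ell$ samples.

\subsection{Finite time bounds}
\begin{theorem}[\textbf{Bound in expectation}]\label{thm:eff}
Under the conditions of Theorem~\ref{thm:exp},
\[
\Ln{\tilde\theta-\ts}\le\sqrt{\frac{\tr\Lambda}N}+C\Big(\eta+\frac1{\eta^3\gamma\nu N}\Big)\frac{\sigma}{\nu\sqrt N}+\frac{Ce^{-\eta\gamma\nu N/62}}{\eta^2\gamma\nu N}\,R .
\]
\end{theorem}
\begin{proof}
This is proved in Section~\ref{sec:pf-eff}.
\end{proof}

\begin{remark}
For fixed $\eta$, the middle term is $O(\eta\sigma/(\nu\sqrt N))$ as soon as $N\ge1/(\eta^4\gamma\nu)$, so the waiting time is again linear in $1/\nu$. With $\eta=N^{-1/4}$, the bound on a fixed instance is $\sqrt{\tr\Lambda/t}+O(t^{-3/4})$, which has the order obtained in \citep{durmus}.
\end{remark}

\section{Lower bounds}\label{sec:lower}
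Fix $\beta\in[0,1)$ and $\ti=0$. For $\nu_0\in(0,\frac12]$ and $\sigma_0,R_0>0$, let $\mathcal P$ be the set of instances that satisfy our assumptions with $\Pm=1$, $\nu\ge\nu_0$, $\sigma\le\sigma_0$ and $R\le R_0$. An estimator is any function of $t$ samples. It may also depend on $P$, the features and $(\nu_0,\sigma_0,R_0)$.

\begin{theorem}[\textbf{All estimators}]\label{thm:minimax}
Every estimator $\hat\theta$ satisfies
\[
\sup_{\mathcal P}\E\norm{\hat\theta-\ts}^2\ge\max\Big\{e^{-2\nu_0t}R_0^2,\ \frac18\min\Big\{R_0^2,\frac{\sigma_0^2}{\nu_0^2t}\Big\}\Big\}.
\]
Moreover, if $\varepsilon\le R_0$ and $\PP(\norm{\hat\theta-\ts}\ge\varepsilon)\le\delta$ throughout $\mathcal P$, then
\[
t\ge\max\Big\{\frac1{2\nu_0}\log\frac1{2\delta},\ \frac{\sigma_0^2}{2\nu_0^2\varepsilon^2}\log\frac1{4\delta}\Big\}.
\]
\end{theorem}

For $\varepsilon\le R_0/3$, the first part shows that \eqref{eq:complexity} is the minimax sample complexity over $\mathcal P$. The second shows that the sample size condition and the sampling error in Theorem~\ref{thm:hp} have the best possible order.

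Algorithm~\ref{alg:main} is nonlinear because of its projections, and some nonlinear step is unavoidable. Define a \emph{linear scheme} to be a method that stores any finite number of vectors $x_l$, all initially $\ti$. On receiving sample $i$, it replaces them by vectors of the form
\[
\sum_l c_lx_l+\sum_l c_l'f_i(x_l),\qquad \sum_lc_l=1.
\]
After $t$ samples it returns a designated stored vector. The real coefficients are fixed in advance, and may depend on $i$, $t$, $\beta$, $\Pm$ and $B$. This class contains TD with arbitrary predetermined step sizes, averaging weights, mini-batches, momentum, restarts and SVRG-type centring.

\begin{theorem}[\textbf{Linear schemes}]\label{thm:linear}
Let $\beta\in[\frac12,1)$, $t\ge1/(1-\beta)$, $C_0\ge1$ and $\alpha>0$. Suppose that a linear scheme satisfies $\E\norm{\hat\theta-\ts}^2\le C_0e^{-\alpha\nu t}R^2$ on all instances with discount factor $\beta$, $\Pm=1$, $B=I_2/2$ and zero rewards. Then
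\[
\alpha\le\frac{2\pi(2+\log C_0)}{\log\frac1{1-\beta}}.
\]
\end{theorem}
Both theorems are proved in Section~\ref{sec:pf-lower}.

\section{Proof Ideas}\label{sec:ideas}
\subsection{Proof of Theorem~\ref{thm:exp} \textit{(Sketch)}}
Summing the TD updates expresses $A(\bar\theta_m-\ts)$ through the endpoints of the run and a martingale. The variance of the martingale is paid for by the decrease of the squared error, so no eigenvalue enters. Inverting $A$ then shows that an epoch of length at least $M\approx30/(\gamma\nu)$ divides the error by ten, down to a noise floor. One of the parallel copies, $j^\star$, has epochs of about this length. It forgets the initial error like $e^{-N/M}$.

We do not know $j^\star$, so we attach a ball to each candidate. A TD run cannot stay for long in a small ball far from $\ts$, because its average over each window of $M$ steps would lie in that ball too. Each window gives a fresh chance to escape. Hence $\mathcal C_j$ reaches $\ts$, up to the noise floor, except with probability about $e^{-2N/M}$.

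The order of the projections matters. Projecting onto the small ball $\mathcal C_{j^\star}$ erases the effect of all copies with shorter epochs. Only $j^\star\le\log_2(N/M)$ projections follow, so we never take a union bound over all $J$ copies.

\subsection{Proof of Theorem~\ref{thm:hp} \textit{(Sketch)}}
The checkpoints $x_{j^\star,l}$ come from a single chain of restarts, so the contraction accumulates over the blocks. They are dependent, but the contraction makes it exponentially unlikely that most of them are far from $\ts$. The other stages use independent repetitions.

\section{Convergence Analysis}\label{sec:proofs}
\subsection{Preliminaries}
Assumptions~\ref{a:first}--\ref{a:last} are in force and $\gamma\le\gm$. Put $L=2\Pm^2$, so that $2\gamma L\le1$. The first lemma is a known inequality; versions of it are behind the large step sizes in \citep{ls,mustafin,kb}.

\begin{lemma}\label{lem:coco}
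For all $x\in\mathbb R^d$ we have $\norm{Ax}^2\le\E\norm{ax}^2\le L\,x^\top Ax$. Moreover, \eqref{eq:order} holds and $\nu\le L$.
\end{lemma}
\begin{proof}
Let $v=\phi(s)^\top x$ and $v'=\phi(s')^\top x$. By stationarity $\E v'^2=\E v^2$, and by definition $x^\top Ax=\E[v^2-\beta vv']$. Hence
\[
\E(v-\beta v')^2=2x^\top Ax-(1-\beta^2)\E v^2\le2x^\top Ax .
\]
Since $\norm{ax}\le\Pm|v-\beta v'|$, this and Jensen's inequality give the first claim. The Cauchy--Schwarz inequality gives $(1-\beta)\E v^2\le x^\top Ax\le\norm x\norm{Ax}$, which proves \eqref{eq:order}. Together with the first claim it also gives $\norm{Ax}\le L\norm x$.
\end{proof}

We use the notation
\[
\kappa=\frac1{\gamma\nu}\ge2,\qquad M=\lceil30\kappa\rceil\le31\kappa,\qquad K=\lfloor N/M\rfloor,\qquad u_m=\gamma\sigma\sqrt{2m}.
\]
For a TD run, let $z_i=\theta_i-\ts$ and let $\mathcal F_i$ be the history up to step $i$. The variables $\zeta_i=f_i(\theta_{i-1})+Az_{i-1}$ are martingale differences, and
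\begin{equation}\label{eq:sum}
z_i=(I-\gamma A)z_{i-1}+\gamma\zeta_i,\qquad\text{so}\qquad
\gamma A\sum_{i=1}^mz_{i-1}=z_0-z_m+\gamma\sum_{i=1}^m\zeta_i .
\end{equation}
The next three lemmas are stated for a deterministic starting point. When the starting point is computed from earlier samples, we apply them conditionally on those samples.

\begin{lemma}\label{lem:run}
For a TD run of $m\ge1$ steps, let $D^2=\norm{z_0}^2+u_m^2$. Then
\begin{itemize}
\item[(a)] $\E\norm{z_m}^2+\gamma\sum_{i<m}\E[z_i^\top Az_i]\le D^2$;
\item[(b)] $\Ln{\bar\theta_m-\ts}\le\min\{1,3\kappa/m\}\,D$;
\item[(c)] $h=2\max_{i\le m}\norm{\theta_i-\theta_0}$ satisfies $\Ln h\le9D$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $\theta$ and let $z=\theta-\ts$. By Lemma~\ref{lem:coco},
\begin{equation}\label{eq:second}
\gamma^2\E\norm{f_i(\theta)}^2\le2\gamma^2\sigma^2+2\gamma^2L\,z^\top Az\le2\gamma^2\sigma^2+\gamma z^\top Az .
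\end{equation}
Since $\E f_i(\theta)=-Az$, it follows that
\begin{equation}\label{eq:drift}
\E\big[\norm{z_i}^2\mid\mathcal F_{i-1}\big]\le\norm{z_{i-1}}^2-\gamma z_{i-1}^\top Az_{i-1}+2\gamma^2\sigma^2 .
\end{equation}
Summing over $i$ proves (a).

By (a), $\Ln{z_i}\le D$ for all $i\le m$, so $\Ln{\bar\theta_m-\ts}\le D$. Let $Q=\gamma^2\sum_{i=1}^m\E\norm{\zeta_i}^2$. Centring does not increase a second moment, so \eqref{eq:second} gives $Q\le u_m^2+\gamma\sum_{i<m}\E[z_i^\top Az_i]$. With (a) we get
\begin{equation}\label{eq:Q}
\E\norm{z_m}^2+Q\le2D^2 .
\end{equation}
By \eqref{eq:sum} and the orthogonality of martingale differences,
\[
\gamma\nu m\,\Ln{\bar\theta_m-\ts}\le\norm{z_0}+\Ln{z_m}+\sqrt Q\le D+\sqrt{2\cdot2D^2}=3D .
\]
This proves (b).

For (c) we use a discrete form of the dilation argument of \citep{hausenblas}. The matrix $T=I-\gamma A$ has norm at most one by Lemma~\ref{lem:coco}. So $S_i=\sum_{l<i}(\norm{z_l}^2-\norm{Tz_l}^2)$ is nonnegative and $\mathcal F_{i-1}$-measurable. Put $Y_i=(\norm{z_i}^2+S_i)^{1/2}\ge\norm{z_i}$. We have
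\[
\E[z_i\mid\mathcal F_{i-1}]=Tz_{i-1}\qquad\text{and}\qquad\norm{Tz_{i-1}}^2+S_i=Y_{i-1}^2 .
\]
The function $z\mapsto(\norm z^2+S_i)^{1/2}$ is convex, so Jensen's inequality shows that $(Y_i)$ is a submartingale. The same two identities give $\E Y_m^2=\norm{z_0}^2+Q$, which is at most $3D^2$ by \eqref{eq:Q}. Doob's $L^2$ inequality gives $\E\max_{i\le m}\norm{z_i}^2\le12D^2$. Hence $\Ln h\le2(\sqrt{12}+1)D\le9D$.
\end{proof}

If $m\ge M$, then $9\kappa^2/m^2\le\frac1{100}(M/m)^2$ and $u_m^2=(m/M)u_M^2$. So Lemma~\ref{lem:run}(b) gives
\begin{equation}\label{eq:epoch}
\E\norm{\bar\theta_m-\ts}^2\le\tfrac1{100}\big(\norm{z_0}^2+u_M^2\big)\qquad(m\ge M).
\end{equation}

\begin{lemma}\label{lem:restart}
Let $x'$ be obtained from $x$ by $p\ge1$ successive epochs, each of length at least $M$. Then
\[
\E\norm{x'-\ts}^2\le100^{-p}\norm{x-\ts}^2+u_M^2/99 .
\]
\end{lemma}
\begin{proof}
Iterate \eqref{eq:epoch} and sum the geometric series.
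\end{proof}

\begin{lemma}\label{lem:ball}
If $\norm{x-\ts}>u_M$, then $\PP\big(\Rad(x)<\norm{x-\ts}\big)\le e^{-2K}$.
\end{lemma}
\begin{proof}
Let $\Delta=\norm{x-\ts}$ and let $U$ be the open ball of radius $\Delta/2$ around $x$. Every point of $U$ is at distance between $\Delta/2$ and $3\Delta/2$ from $\ts$. Let $E_l$ be the event that $\theta_0,\dots,\theta_{lM}$ all lie in $U$. The event in the lemma is contained in $E_K$.

On $E_{l+1}$, the average of $\theta_{lM},\dots,\theta_{(l+1)M-1}$ lies in $U$ by convexity, so its squared error is at least $\Delta^2/4$. On $E_l$, inequality \eqref{eq:epoch} for the run from $\theta_{lM}$ bounds the conditional mean of this squared error by $\frac1{100}(\frac94\Delta^2+\Delta^2)$. By Markov's inequality,
\[
\PP(E_{l+1}\mid\mathcal F_{lM})\le\tfrac{13}{100}\le e^{-2}\qquad\text{on }E_l .
\]
Since $E_{l+1}\subset E_l$, induction gives $\PP(E_K)\le e^{-2K}$.
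\end{proof}

\begin{lemma}\label{lem:proj}
For every $j\in\{0,\dots,J\}$, the point $y$ produced by line 3 of Algorithm~\ref{alg:main} satisfies
\[
\norm{y-\ts}\le\norm{x_j-\ts}+h_j+\sum_{i<j}\dist(\ts,\mathcal C_i).
\]
\end{lemma}
\begin{proof}
Just after the projection onto $\mathcal C_j$, the distance to $\ts$ is at most $\norm{x_j-\ts}+h_j$. The projection $\Pi_i$ onto $\mathcal C_i$ is non-expansive, so for any $v$,
\[
\norm{\Pi_iv-\ts}\le\norm{\Pi_iv-\Pi_i\ts}+\norm{\Pi_i\ts-\ts}\le\norm{v-\ts}+\dist(\ts,\mathcal C_i).
\]
Apply this for $i=j-1,\dots,0$.
\end{proof}

Let $j^\star=\lfloor\log_2K\rfloor$ if $K\ge1$, and $j^\star=0$ if $K=0$. Then $j^\star\le J$. When $K\ge1$, the epochs of $\Res_j$ have length at least $M$ for every $j\le j^\star$, and
\begin{equation}\label{eq:jstar}
10^{-2^{j^\star}}\le10^{-(K+1)/2}\le e^{-(K+1)},\qquad u_M\le u_N,\qquad j^\star u_M\le2\sqrt K\,u_M\le2u_N .
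\end{equation}

\subsection{Expectation bound for TD with parallel restarts (Proof of Theorem~\ref{thm:exp})}\label{sec:pf-exp}
We bound the terms of Lemma~\ref{lem:proj} for $j=j^\star$, and then treat the last block.

\textbf{Step 1: the best candidate.} We have
\[
\Ln{x_{j^\star}-\ts}\le e^{-K}R+u_N .
\]
For $K\ge1$ this follows from Lemma~\ref{lem:restart} and \eqref{eq:jstar}. For $K=0$ it follows from Lemma~\ref{lem:run}(b). Conditioning on block 1, Lemma~\ref{lem:run}(c) gives $\Ln{h_{j^\star}}\le9(\Ln{x_{j^\star}-\ts}+u_N)$. Therefore
\begin{equation}\label{eq:step1}
\Ln{x_{j^\star}-\ts}+\Ln{h_{j^\star}}\le10e^{-K}R+19u_N .
\end{equation}

\textbf{Step 2: the remaining projections.} Let $j<j^\star$, and let $F_j$ be the event $\norm{x_j-\ts}>\max\{u_M,h_j\}$. Then
\[
\dist(\ts,\mathcal C_j)\le u_M+\norm{x_j-\ts}\,\mathbf 1_{F_j}.
\]
Lemma~\ref{lem:ball} bounds the conditional probability of $F_j$, given block 1, by $e^{-2K}$. Lemma~\ref{lem:restart} gives $\Ln{x_j-\ts}\le R+u_M$. So $\Ln{\dist(\ts,\mathcal C_j)}\le2u_M+e^{-K}R$. Using \eqref{eq:jstar} and $j^\star\le K\le e^{K/2}$, we obtain
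\begin{equation}\label{eq:step2}
\sum_{j<j^\star}\Ln{\dist(\ts,\mathcal C_j)}\le4u_N+e^{-K/2}R .
\end{equation}

\textbf{Step 3: the final average.} Lemma~\ref{lem:proj}, \eqref{eq:step1} and \eqref{eq:step2} give $\Ln{y-\ts}\le11e^{-K/2}R+23u_N$. Block 3 is independent of $y$, so by Lemma~\ref{lem:run}(b),
\[
\Ln{\hat\theta-\ts}\le\min\Big\{1,\frac{3\kappa}N\Big\}\big(11e^{-K/2}R+24u_N\big).
\]
Now square, and use $K\ge\gamma\nu N/31-1$ and $\kappa^2u_N^2/N^2=2\sigma^2/(\nu^2N)$. This proves \eqref{eq:main}.\qed

\subsection{High probability bound for TD with parallel restarts (Proof of Theorem~\ref{thm:hp})}\label{sec:pf-hp}
We need two standard facts about majorities.

\begin{lemma}\label{lem:med}
Let $q$ be odd.
\begin{itemize}
\item[(a)] Let $p\le1$, and suppose that events $E_1,\dots,E_q$ satisfy $\PP(\bigcap_{l\in I}E_l)\le p^{|I|}$ for all $I$. Then more than half of them occur with probability at most $(2\sqrt p)^q$. For $p=1/49$ this is at most $e^{-q}$.
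\item[(b)] If more than half of $q$ points are within $\Delta$ of $\ts$, then their $\Med$ is within $3\Delta$ of $\ts$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is a union bound over at most $2^q$ sets of size $(q+1)/2$. In (b), a point within $\Delta$ of $\ts$ has a majority of the points within $2\Delta$ of it. So the selected point has such a majority too, and any two majorities share a point.
\end{proof}

The hypothesis of Theorem~\ref{thm:hp} gives $N\ge31\kappa\ge M$, so $K\ge1$. Each of the next four steps fails with probability at most $e^{-q}\le\delta/4$.

\textbf{Step 1: the best candidate.} Let $V_l=\norm{x_{j^\star,l}-\ts}^2$ and $\Delta^2=100^{-q2^{j^\star}}R^2+u_M^2$, and let $E_l=\{V_l>\Delta^2\}$. By Lemma~\ref{lem:restart}, $\E V_l\le\Delta^2/49$ for $l>q$. By the same lemma, for $l<l'$ we have on $E_l$
\[
\E[V_{l'}\mid\text{blocks }1,\dots,l]\le\frac{V_l}{100}+\frac{u_M^2}{99}\le\frac{V_l}{49}.
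\]
For $q<l_1<\dots<l_n\le2q$, induction on $n$ therefore gives
\[
\E\big[V_{l_n}\mathbf 1_{E_{l_1}\cap\dots\cap E_{l_n}}\big]\le49^{-n}\Delta^2 .
\]
Since $V_{l_n}>\Delta^2$ on this intersection, its probability is at most $49^{-n}$. By Lemma~\ref{lem:med}, $\norm{x_{j^\star}-\ts}\le3\Delta$ except with probability $e^{-q}$. By \eqref{eq:jstar}, $\Delta\le e^{-qN/M}R+u_N$.

\textbf{Step 2: its radius.} Given the first $2q$ blocks, the $q$ values of $\Rad(x_{j^\star})$ are independent. By Lemma~\ref{lem:run}(c) and Markov's inequality, each exceeds $63(\norm{x_{j^\star}-\ts}+u_N)$ with probability at most $1/49$. So their median $h_{j^\star}$ exceeds this level with probability at most $e^{-q}$.

\textbf{Step 3: the remaining balls.} Let $j<j^\star$, which forces $K\ge2$. If $\dist(\ts,\mathcal C_j)>u_M$, then $\norm{x_j-\ts}>u_M$ and more than half of the $q$ values of $\Rad(x_j)$ are below $\norm{x_j-\ts}$. By Lemmas~\ref{lem:ball} and~\ref{lem:med}(a), this has probability at most $(2e^{-K})^q$. There are $j^\star\le K-1$ such indices, and
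\[
(K-1)(2e^{-K})^q\le\big(2(K-1)e^{-K}\big)^q\le(2e^{-2})^q\le e^{-q}.
\]

\textbf{Step 4: the final averages.} Given the first $3q$ blocks, the $q$ values of $\Res_0(y)$ are independent. By Lemma~\ref{lem:run}(b), each is farther than $\frac{21\kappa}N(\norm{y-\ts}+u_N)$ from $\ts$ with probability at most $1/49$. By Lemma~\ref{lem:med}, except with probability $e^{-q}$,
\begin{equation}\label{eq:hpfinal}
\norm{\hat\theta-\ts}\le\frac{63\kappa}N\big(\norm{y-\ts}+u_N\big).
\end{equation}

Suppose that no step fails. Lemma~\ref{lem:proj} and \eqref{eq:jstar} give
\[
\norm{y-\ts}\le3\Delta+63(3\Delta+u_N)+j^\star u_M\le C\big(e^{-qN/M}R+u_N\big).
\]
Insert this in \eqref{eq:hpfinal}. The theorem follows, because $\kappa\le N$, $qN/M\ge\gamma\nu t/124$, $\kappa u_N/N=(\sigma/\nu)\sqrt{8q/t}$ and $q\le3\log(4/\delta)$.\qed

\subsection{Expectation bound for tapered averaging (Proof of Theorem~\ref{thm:eff})}\label{sec:pf-eff}
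Let $\gamma'=\eta^2\gamma$, and let $z_i$ denote the errors of the last TD run. Since $\ell\ge\eta N$, Theorem~\ref{thm:exp} gives
\begin{equation}\label{eq:warm}
\Ln{z_0}\le Ce^{-\eta N/(62\kappa)}R+\frac{C\sigma}{\nu\sqrt{\eta N}} .
\end{equation}
Put $D^2=\E\norm{z_0}^2+2\gamma'^2\sigma^2(N+\ell+1)$. As $\ell\le N$, we have $D\le\Ln{z_0}+3\gamma'\sigma\sqrt N$.

Average the second identity in \eqref{eq:sum}, with step size $\gamma'$, over $m=N+1,\dots,N+\ell$. The fraction of these $m$ with $m\ge i$ is $w_i$. Write $W=\sum_iw_i\ge N$ and $\check z=\frac1\ell\sum_{m=N+1}^{N+\ell}z_m$. Since $\zeta_i=\xi_i-(a_i-A)z_{i-1}$, we obtain
\begin{equation}\label{eq:taper}
\tilde\theta-\ts=\frac1W\sum_iw_iA^{-1}\xi_i+\frac{A^{-1}}{\gamma'W}\Big(z_0-\check z-\gamma'\sum_iw_i(a_i-A)z_{i-1}\Big).
\end{equation}
The first term has second moment $W^{-2}\sum_iw_i^2\tr\Lambda\le\tr\Lambda/N$.

The last sum is a martingale. By Lemmas~\ref{lem:coco} and~\ref{lem:run}(a),
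\[
\E\Big\lVert\gamma'\sum_iw_i(a_i-A)z_{i-1}\Big\rVert^2\le\gamma'^2L\sum_i\E[z_{i-1}^\top Az_{i-1}]\le\gamma'LD^2\le\eta^2D^2 .
\]
The vector $\check z$ is the error of an average over $\ell$ steps of a TD run from $\theta_{N+1}$. Lemma~\ref{lem:run}(a,b), with step size $\gamma'$, gives $\Ln{\check z}\le\min\{1,3\kappa/(\eta^3N)\}D$. So the second term of \eqref{eq:taper} has $L^2$ norm at most
\[
\frac{3\kappa}{\eta^2N}\Ln{z_0}+3\Big(\eta+\frac{3\kappa}{\eta^3N}\Big)\frac\sigma{\nu\sqrt N}.
\]
Substitute \eqref{eq:warm} and use $\eta^{-5/2}\le\eta^{-3}$.\qed

\subsection{Lower bounds (Proofs of Theorems~\ref{thm:minimax} and~\ref{thm:linear})}\label{sec:pf-lower}
\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We use Le Cam's two-point method. Take states $0$ and $1$ with scalar features $\phi(0)=0$ and $\phi(1)=1$. State $1$ always moves to $0$, and state $0$ moves to $1$ with probability $\nu_0/(1-\nu_0)$. Then $\rho(1)=\nu_0$ and $A=\nu_0$ for every $\beta$. Give state $0$ reward zero. Then $\ts$ is the mean of the reward at state $1$, and $\sigma^2$ is $\nu_0$ times its variance.

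Consider two reward laws with means $\pm\Delta$, where $\Delta\le R_0$. Let $\PP_\pm$ be the laws of the $t$ samples, and let $\Omega=\int\min\{d\PP_+,d\PP_-\}$. Since $(x-\Delta)^2+(x+\Delta)^2\ge2\Delta^2$, one of the two mean squared errors is at least $\Delta^2\Omega$. Since no $x$ is at distance less than $\Delta$ from both means, one of the two probabilities $\PP_\pm(|\hat\theta\mp\Delta|\ge\Delta)$ is at least $\Omega/2$.

For deterministic rewards $\pm R_0$, the two laws agree on the event that no $s_i$ equals $1$. So $\Omega\ge(1-\nu_0)^t\ge e^{-2\nu_0t}$. This gives the first term in each claim.

For Gaussian rewards with means $\pm\Delta$ and variance $\sigma_0^2/\nu_0$, the Kullback--Leibler divergence between $\PP_+$ and $\PP_-$ is $\mathrm{KL}=2t\nu_0^2\Delta^2/\sigma_0^2$. We use the inequalities $\Omega\ge1-\sqrt{\mathrm{KL}/2}$ and $\Omega\ge\frac12e^{-\mathrm{KL}}$ \citep[Lemmas~2.5 and~2.6]{tsybakov}. With $\Delta=\min\{R_0,\sigma_0/(2\nu_0\sqrt t)\}$, the former gives $\Omega\ge\frac12$ and completes the first claim. With $\Delta=\varepsilon$, the latter gives $\delta\ge\frac14e^{-\mathrm{KL}}$ and completes the second.
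\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Sample $i$ is independent of the vectors stored before it, so $\E f_i(x_l)=-A(\E x_l-\ts)$. By induction,
\[
\E\hat\theta-\ts=p(A)(\ti-\ts),
\]
where $p$ is a real polynomial of degree at most $t$ with $p(0)=1$. The polynomial is the same for all instances in the theorem. Apply the hypothesis to the cycles of Example~\ref{ex:cycle}, with the given $\beta$ and with $R>0$. By Jensen's inequality,
\begin{equation}\label{eq:poly}
|p(\lambda_\omega)|^2\le C_0\,e^{-\alpha t|\lambda_\omega|}
\end{equation}
for a dense set of $\omega$, and hence by continuity for all $\omega$.

The function $g(v)=v^t\,p\big((1-\beta/v)/2\big)$ is a polynomial with $g(\beta)=\beta^t$ and $|g(e^{\mathrm i\omega})|=|p(\lambda_\omega)|$. Since $\log|g|^2$ is subharmonic, its value at $\beta$ is at most its Poisson integral over the unit circle. With \eqref{eq:poly} and $|\lambda_\omega|=\frac12|1-\beta e^{-\mathrm i\omega}|$, this gives
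\[
2t\log\beta\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{(1-\beta^2)\log|p(\lambda_\omega)|^2}{|1-\beta e^{-\mathrm i\omega}|^2}\,d\omega
\le\log C_0-\frac{\alpha t(1-\beta^2)}{4\pi}\int_{-\pi}^{\pi}\frac{d\omega}{|1-\beta e^{-\mathrm i\omega}|}.
\]
Because $|1-\beta e^{-\mathrm i\omega}|\le1-\beta+|\omega|$, the last integral is at least $2\log\frac1{1-\beta}$. Therefore
\[
\frac{\alpha}{2\pi}\log\frac1{1-\beta}\le\frac{\log C_0}{t(1-\beta^2)}+\frac{2\log(1/\beta)}{1-\beta^2}.
\]
By hypothesis $t(1-\beta^2)\ge1$. Also $\log(1/\beta)\le1-\beta^2$ on $[\frac12,1]$, since $1-\beta^2+\log\beta$ is concave and is nonnegative at both ends. So the right side is at most $\log C_0+2$.
\end{proof}

\begin{remark}\label{rem:linear}
A linear scheme with $O(d)$ memory loses only a logarithm. Apply $\Res_0,\Res_1,\dots$ one after another, on separate blocks of length $n=\lfloor N/(J+1)\rfloor$, and call the result $y$. By Lemma~\ref{lem:run}(b), an epoch of length $m$ turns a mean squared error $V$ into at most $V+u_m^2$, and into at most $V/100+u_m^2$ if $m\ge M$. At least $\lfloor n/M\rfloor/2$ epochs are of the second kind, so $\E\norm{y-\ts}^2\le10^{-\lfloor n/M\rfloor}R^2+u_N^2$. Averaging $N$ further TD steps gives \eqref{eq:main} with the exponent divided by $J+1$. When $t$ is of order $1/(1-\beta)$, this loss matches Theorem~\ref{thm:linear}.
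\end{remark}

\section{Bounds Under Mixing Assumptions}\label{sec:mixing}
Theorem~\ref{thm:hp} extends to a single trajectory by the thinning argument of \citep{patil}. In place of Assumption~\ref{a:iid}, suppose that we observe a trajectory of a chain with
\[
\max_s\mathrm{TV}\big(P^\tau(\cdot\mid s),\rho\big)\le C_{\mathsf{mix}}e^{-\tau/\tau_{\mathsf{mix}}}\qquad\text{for all }\tau\ge0,
\]
where $C_{\mathsf{mix}}\ge1$. Discard $\tau=\lceil\tau_{\mathsf{mix}}\log(C_{\mathsf{mix}}t/\delta)\rceil$ transitions before each one that is passed to the algorithm. Given the earlier retained transitions, the law of the next is within total variation $\delta/t$ of the stationary law. So the $t$ retained transitions are within total variation $\delta$ of an i.i.d.\ sample. The bound of Theorem~\ref{thm:hp} then holds with probability at least $1-2\delta$, from a trajectory of length $t(\tau+1)$. This requires upper bounds on the mixing constants.

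\section{Conclusions}
The smallest singular value of the TD matrix determines the minimax sample complexity of estimating the TD fixed point, in both the initial error and the sampling error. Averaged TD with parallel restarts attains this complexity with a universal step size, and no linear scheme fixed in advance does. The algorithm needs the sample budget in advance and costs a factor $\log t$ more computation than TD, and we have not optimised the absolute constants. We do not know whether the same bound is possible with $O(d)$ memory, or along a trajectory without discarding samples.

\end{document}
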